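# Variance-Constrained Best Arm Identification with the Exact Leading Constant and a Gap-Entropy Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the arm with the largest mean among those whose variance is below a threshold, for arbitrary reward distributions on $[0,1]$. Hou, Tan and Zhong proved the upper bound $O(H_{\mathrm{VA}}\ln(H_{\mathrm{VA}}/\delta))$ and left the exact asymptotic complexity open. We give an algorithm, VA-Ladder, whose expected sample complexity is at most $(1+\epsilon)T^\star\ln(1/\delta)+C\Phi$ for every instance and every $\delta$. Here $T^\star$ is the constant in the information-theoretic lower bound, and $C$ depends only on $\epsilon$ and the threshold. The remainder $\Phi$ consists of a gap-entropy term and one iterated-logarithm term, neither of which can be removed. To our knowledge, no earlier bound has both the exact leading constant and a remainder of this order, even without the constraint.

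**Index Terms:** Multi-armed bandits, best arm identification, variance constraint, gap entropy.

## I. Introduction

In best arm identification (BAI), a learner samples unknown distributions until it can name the one with the largest mean with error probability at most $\delta$. A treatment or investment with a high mean may be unacceptable if its outcomes vary too much. Hou, Tan and Zhong [1] therefore asked for the best arm among those whose variance is at most a given threshold.

Their algorithm, VA-LUCB, uses $O(H_{\mathrm{VA}}\ln(H_{\mathrm{VA}}/\delta))$ samples, where $H_{\mathrm{VA}}$ is a sum of inverse squared gaps. This leaves two questions. What is the exact coefficient of $\ln(1/\delta)$? What must be paid in addition to that term? We answer both with one algorithm.

### A. Literature Review

For unconstrained BAI, one line of work seeks bounds that hold for every $\delta$ up to constant factors. The logarithmic overhead of LUCB [2] was reduced to an iterated logarithm per arm in [3], [4]. Chen and Li [5] conjectured that the true overhead is the *gap entropy*, plus a single iterated logarithm that is necessary by [6]. After progress by Chen, Li and Qiao [7], this was proved by Aronow, Kallus and Lopatto [8] and by Yao, Zhao and Zhou [9]. These bounds lose a constant factor in the $\ln(1/\delta)$ term.

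A second line seeks the exact coefficient as $\delta\to0$. It includes Track-and-Stop [10] and nonparametric methods such as [11], [12]. Finite-confidence bounds with the exact coefficient exist for parametric models [13], [14], but we know of none with a gap-entropy remainder.

Among constrained problems, David et al. [15] treat a quantile constraint with slack, and [16], [17] treat linear constraints on a mean vector. Lardy, Katsimerou and Koolen [18] obtain asymptotic optimality under a threshold on a mean cost, including in a nonparametric model. A variance threshold is different because the feasible distributions do not form a convex set. For it, the bound of [1] is the best we know.

Our test statistic is a dual Kullback–Leibler (KL) projection, as in [11], [19]. The usual deviation bounds for such statistics contain the logarithm of the sample size. Ming et al. [20] give a sharp bound without that term for a single mean constraint. We need one for two moments.

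### B. Contributions

We prove the bound $(1+\epsilon)T^\star\ln(1/\delta)+C\Phi$ and a lower bound with the same $T^\star$. This determines the limit asked for in the conclusion of [1]. We also replace the bound of [1, Theorem 1] by $O(H_{\mathrm{VA}}\ln(1/\delta)+\Phi)$, with an absolute constant, both in expectation and with probability $1-\delta$.

Several ideas are borrowed:

- Allocating error probability in proportion to sampling work comes from [5], [7], as does interleaving copies of an algorithm.
- Our analysis of early termination uses the split into hard and easy arms found in [8], [9], and extra protection for the last survivor in the spirit of [9].
- Separating search from verification follows Karnin [21].

The new ingredients are a search that needs no median elimination and so tolerates the constraint, a two-moment deviation inequality free of the sample size, and a verification procedure that finds a near-optimal allocation at additive cost $O(\Phi)$.

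## II. Problem Setup

Let $\mathcal P$ be the set of distributions on $[0,1]$. For $\lambda\in\mathcal P$, write $\mu(\lambda)$ for its mean, $\sigma^2(\lambda)$ for its variance, and $\lambda f=\int f\,d\lambda$. A threshold $\bar\sigma^2>0$ is known, and $\lambda$ is *feasible* if $\sigma^2(\lambda)\le\bar\sigma^2$. Put $\kappa=\min\{\bar\sigma^2,1/4\}$.

An instance has $N\ge2$ arms $\nu_i\in\mathcal P$, with means $\mu_i$ and variances $\sigma_i^2$. All rewards are independent. As in [1], if some arm is feasible, we assume that the best feasible arm $i^\star$ is unique and that $\sigma_{i^\star}^2<\bar\sigma^2$. We then set $\mu^\star=\mu_{i^\star}$. If no arm is feasible, we set $i^\star=\emptyset$ and $\mu^\star=-\infty$.

An algorithm is *$\delta$-PAC* if, on every instance, it stops almost surely and returns $i^\star$ with probability at least $1-\delta$. Its number of pulls is $\tau$. For a given instance, $\tau_\delta^\star$ is the infimum of $\mathbb E\tau$ over $\delta$-PAC algorithms.

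Define the margin $d_i(x)=\max\{x-\mu_i,\ \sigma_i^2-\bar\sigma^2,\ 0\}$ and the gaps
$$g_j=d_j(\mu^\star)\quad(j\ne i^\star),\qquad g_{i^\star}=\min\Big\{\bar\sigma^2-\sigma_{i^\star}^2,\ \min_{j\ne i^\star}g_j\Big\}.$$
All gaps lie in $(0,1]$. Let $\bar\mu=\mu^\star-g_{i^\star}/2$, with $\bar\mu=-\infty$ if $i^\star=\emptyset$. Then
$$d_j(x)\ge g_j/2\qquad\text{for }j\ne i^\star,\ x\ge\bar\mu.\tag{1}$$

## III. The VA-Ladder Algorithm

The inputs are $\bar\sigma^2$, $\delta$, and a small $\epsilon$ with $1/\epsilon\in\mathbb N$. A routine Scout finds a candidate, and a routine Verify certifies it. Both use the following device to allocate error probabilities.

### A. Ladders

A *ladder* has a budget $B>0$, a rate $\theta\ge1$, and sizes $m_r=m_0\beta^r$ with $\beta>1$. Every arm starts at level $0$.

When an arm at level $r-1$ is *requested*, let $k-1$ be the number of arms that have already reached level $r$. The request has
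$$\text{weight}\quad\omega=\frac{km_r}{B},\qquad\text{price}\quad m_r\Big(\theta+\ln\frac1\omega\Big).$$
If $\omega>1$, or if the total price would exceed $\theta B$, the ladder *aborts*. Otherwise the arm moves to level $r$ and is *probed*, in a way that each routine specifies.

A *sweep* requests all remaining arms in index order at level $1$, then at level $2$, and so on. Probes may remove arms. The sweep ends when no arm remains or the ladder aborts.

### B. Finding a Candidate

A *$(\rho,\alpha)$-test* of an arm draws $\lceil\rho^{-2}\ln(4/\alpha)\rceil$ fresh rewards and computes their sample mean $\hat\mu$ and unbiased sample variance $\hat\sigma^2$. It reports
$$U=\begin{cases}\hat\mu+2\rho,&\hat\sigma^2-2\rho\le\bar\sigma^2,\\-\infty,&\text{otherwise,}\end{cases}\qquad L=\begin{cases}\hat\mu-2\rho,&\hat\sigma^2+2\rho\le\bar\sigma^2,\\-\infty,&\text{otherwise.}\end{cases}$$

**Algorithm 1: Scout$(\eta)$.** Set $\theta=\ln(1/\eta)$ and $(a,x)=(\emptyset,-\infty)$. In epoch $t=1,2,\dots$, put $B_t=2^t$ and $\rho_t^2=\ln(t^2/\eta)/(\theta B_t)$. Steps 1 and 3 each use a new ladder with budget $B_t$, rate $\theta$ and sizes $4^r$. A probe at level $r$ with weight $\omega$ is a $(2^{-r},\eta\omega)$-test.

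1. Give every arm the value $U=+\infty$. Request an arm whose latest $U$ is largest, and repeat until the ladder aborts.
2. Apply a $(\rho_t,\eta/t^2)$-test to an arm $i$ of highest level. If $L>x$, set $(a,x)=(i,L)$.
3. Sweep the arms other than $a$, removing an arm when its probe reports $U\le x$. If the ladder aborts, go to the next epoch.
4. Apply a $(\rho_t,\eta/t^2)$-test to the arm removed last. If $U\le x$, return $(a,B_t)$.

### C. Stopping Rule

Given rewards $X_1,\dots,X_n$ of one arm, the evidence against $\lambda\in\mathcal P$ is
$$Z(\lambda)=\sup\Big\{\sum_{t=1}^n\ln f(X_t):\ f\text{ a polynomial of degree}\le2,\ f\ge0\text{ on }[0,1],\ \lambda f\le1\Big\}.$$
It is nonnegative and depends on $\lambda$ only through its first two moments. We write $Z_i$ for the statistic of arm $i$.

A *trial* with parameters $(a,b,n,u)$ uses fresh reward streams and has two steps.

1. If $a\ne\emptyset$, compute $Z_a$ from $n$ rewards, and fail unless
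$$Z_a(\lambda)\ge u\quad\text{for all infeasible }\lambda.\tag{2}$$
If $a=\emptyset$, set $Z_a\equiv0$.
2. Sweep the arms $j\ne a$ on a ladder with budget $\epsilon^2b$, rate $1$ and sizes $(1+\epsilon)^r/u$. A probe of size $m$ and weight $\omega$ sets $v=2\ln(1/\omega)$. It computes $Z_j$ from the first $\lceil m(u+v/\epsilon)\rceil$ rewards of $j$ in this trial, reusing those already drawn. It removes $j$ if
$$Z_a(\lambda)+\big(Z_j(\lambda')-v\big)^+\ge u\quad\text{whenever }\lambda'\text{ is feasible and }\mu(\lambda)\le\mu(\lambda').\tag{3}$$

The trial succeeds if all arms $j\ne a$ are removed. It fails if the ladder aborts or if a pull would take its total above $b$.

**Algorithm 2: Verify$(a,B,\delta)$.** Put $M=\epsilon^{-3}$ and $C_1=3000\epsilon^{-4}$. For $t=0,1,\dots$, set
$$b_t=(1+\epsilon)^tB,\qquad u_t=\frac1{1-\epsilon}\Big(\frac{\ln(1/\delta)}M+\ln\frac{4C_1^2M(t+1)^2}{\epsilon}\Big).$$
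For each $t$, and for $k=1,\dots,1/\epsilon$ in turn, repeat the trial $(a,b_t,\lceil k\epsilon b_t\rceil,u_t)$ until it fails once. Return $a$ as soon as $M$ trials in total have succeeded.

Each success supplies a fraction $1/M$ of the required evidence. A poor guess of the allocation costs only one failed trial, which is why the leading constant survives.

### D. Sampling Strategy

For $c=0,1,\dots$, let $\delta_c=2^{-c-2}\delta$. VA-Ladder interleaves the following independent processes and outputs the first answer returned.

- Process $A_c$ runs Scout$(\epsilon^9)$ and passes its output $(a,B)$ to Verify$(a,B,\delta_c)$. Its $n$-th pull is scheduled at time $n\epsilon^{-c}$.
- Process $A'_c$ runs Scout$(\epsilon^9\delta_c^4)$ and returns $a$. Its $n$-th pull is scheduled at time $n\epsilon^{-c-1}$.

## IV. Bounds on the Time Complexity

### A. Time Complexity of VA-Ladder

Put $h_i=g_i^{-2}$, $H=\sum_ih_i$, $h_{\max}=\max_ih_i$ and $s(h)=\lfloor\log_4h\rfloor$. Following [5], define the gap distribution and its entropy by
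$$P_s=\frac1H\sum_{i:\,s(h_i)=s}h_i,\qquad \mathrm{Ent}=\sum_sP_s\ln\frac1{P_s}.$$
Our remainder is
$$\Phi=H(1+\mathrm{Ent})+h_{\max}\ln\ln(16h_{\max}).$$

For the leading term, let $D(\nu_i,\mathcal N)=\inf_{\lambda\in\mathcal N}\mathrm{KL}(\nu_i,\lambda)$, with $\inf\emptyset=\infty$. Define
$$\mathcal L_y=\{\lambda:\mu(\lambda)\le y\},\qquad\mathcal U_y=\{\lambda\text{ feasible}:\mu(\lambda)\ge y\}.$$
Let $\mathcal V=\{\lambda:\sigma^2(\lambda)\ge\bar\sigma^2\}$ if $\bar\sigma^2<1/4$, and $\mathcal V=\emptyset$ otherwise. Write $G(y)=D(\nu_{i^\star},\mathcal L_y)$ and $D_j(y)=D(\nu_j,\mathcal U_y)$.

If $i^\star\ne\emptyset$, call $w\in(0,\infty)^N$ *admissible* when
$$w_{i^\star}D(\nu_{i^\star},\mathcal V)\ge1,\qquad w_{i^\star}G(y)+w_jD_j(y)\ge1\quad(j\ne i^\star,\ y\in[0,1]).$$
If $i^\star=\emptyset$, require $w_jD_j(0)\ge1$ for all $j$. Set
$$T^\star=\inf\Big\{\sum_iw_i:\ w\text{ admissible}\Big\}.$$

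Both the mean and the variance are $1$-Lipschitz in total variation. Pinsker's inequality and (1) therefore give $D(\nu_{i^\star},\mathcal V)\ge2/h_{i^\star}$ and
$$G(y)\ge\frac1{2h_{i^\star}}\quad(y\le\bar\mu),\qquad D_j(y)\ge\frac1{2h_j}\quad(y\ge\bar\mu).\tag{4}$$
Hence $T^\star\le2H$. Also $T^\star>0$, because $G(1/2)$ and $D_j(1/2)$ are finite.

**Theorem 1 (Upper bound).** *There are absolute constants $\epsilon_0,C_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$, VA-Ladder is $\delta$-PAC and has the following properties on every instance.*

*(i) With $C$ depending only on $\epsilon$ and $\bar\sigma^2$,*
$$\mathbb E\tau\le(1+C_0\epsilon)\,T^\star\ln\frac1\delta+C\,\Phi.$$

*(ii) The quantity*
$$\frac{C_0}{\epsilon}\Big(H\ln\frac1{\epsilon\delta}+\Phi\Big)$$
*bounds $\mathbb E\tau$. Moreover, with probability at least $1-\delta$, the algorithm returns $i^\star$ within this many pulls.*

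### B. Lower Bound

Given unit-variance Gaussian arms $Y_i$, their *binary version* has rewards $\sqrt\kappa\,\mathbf 1\{Y_i>0\}$. Part (a) below is a standard change of measure. Parts (b) and (c) transfer the lower bounds of [8], [9] and [6] to our setting.

**Theorem 2 (Lower bound).** *Fix $\delta<0.1$ and any $\delta$-PAC algorithm.*

*(a) On every instance, $\mathbb E\tau\ge T^\star\ln\frac1{2.4\delta}$.*

*(b) On the binary version of any Gaussian instance with means in $[0,1]$ and a unique best arm, the average of $\mathbb E\tau$ over relabelings is at least $cH(1+\mathrm{Ent})$. Here $c>0$ depends only on $\bar\sigma^2$.*

*(c) On the binary versions of the two-arm instances with means $(\Delta,0)$,*
$$\limsup_{\Delta\to0}\frac{\mathbb E\tau}{h_{\max}\ln\ln h_{\max}}>0.$$

Since $T^\star\le2H$, the leading term cannot absorb either part of $\Phi$ at fixed $\delta$. So neither part can be deleted from Theorem 1. We do not claim that $\Phi$ is a lower bound at each individual instance.

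**Corollary 1 (Exact complexity).** *On every instance,*
$$\lim_{\delta\downarrow0}\frac{\tau_\delta^\star}{\ln(1/\delta)}=T^\star.$$
*VA-Ladder attains this limit with a choice $\epsilon=\epsilon(\delta,\bar\sigma^2)$. More generally, for fixed $\bar\sigma^2$, we have $\tau_\delta^\star\sim T^\star\ln(1/\delta)$ along any sequence of instances and confidence levels with $\Phi=o(T^\star\ln(1/\delta))$.*

### C. Comparison to Hou et al. [1] and the Gap-Entropy Bounds [8], [9]

**Upper bound of [1].** Each $h_j$ with $j\ne i^\star$ is at most the corresponding term of $H_{\mathrm{VA}}$, and it follows that $H\le2H_{\mathrm{VA}}$. Also $\mathrm{Ent}\le\ln(1+s(h_{\max}))$. Theorem 1(ii) with fixed $\epsilon$ thus replaces $H_{\mathrm{VA}}\ln H_{\mathrm{VA}}$ by $\Phi=O(H\ln\ln(16H))$. The remainder is only $O(H)$ when many arms have comparable gaps, so that $\mathrm{Ent}=O(1)$ and $h_{\max}\ln\ln(16h_{\max})=O(H)$.

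**Lower bound of [1].** The ratio $H_{\mathrm{VA}}/T^\star$ is unbounded. Take $\bar\sigma^2=1/8$ and two deterministic arms with rewards $(1\pm\Delta)/2$. Markov's inequality gives $G(1/2),D_2(1/2)\ge\ln(1+\Delta)$. Thus $T^\star=O(1/\Delta)$, whereas $H_{\mathrm{VA}}\ge4/\Delta^2$. By Corollary 1, the lower bound of [1, Theorem 2], whose proof treats Bernoulli arms, does not extend to all bounded instances.

**Bounds of [8], [9].** Taking $\bar\sigma^2=1$ removes the constraint. For rewards in $[0,1]$, the bound of [8] is $O(H\ln(1/\delta)+\Phi)$, and [9] proves the same order for Gaussian rewards. Theorem 1(i) keeps this remainder and reduces the first term to $(1+C_0\epsilon)T^\star\ln(1/\delta)$. Unlike [8], we do not treat unbounded sub-Gaussian rewards.

## V. Sketch of the Proof of Theorem 1

The proof consists of six lemmas, all proved in the appendices. The first says that a ladder does as well as any fixed allocation of error probability across scales. Let $R_i$ be the last level reached by arm $i$.

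**Lemma 1.** *(a) On a ladder, the sizes of all probes sum to at most $B$, and the weights of any one arm sum to at most $1$.*

*(b) For every probability vector $P'$ on $\{0,1,\dots\}$, there is a nondecreasing function $q$ such that an abort implies $\sum_iq(R_i)>\theta B/2$, and*
$$q(r)\le C_\beta\,h\Big(\theta+\ln\frac1{P'_{s(h)}}\Big)\Big(1+\frac{m_r^2}{h^2}\Big)\qquad(r\ge0,\ h\ge1).$$

Scout must find both the answer and the scale of $H$. Without the scale, Verify would pay $T^\star\ln\ln H$ to search for it.

**Lemma 2.** *There is an absolute constant $C$ such that the following holds for $\eta\le e^{-4}$. With probability at least $1-C\eta^{1/4}$, Scout$(\eta)$ returns $(i^\star,B)$ with $H/4\le B\le C\Phi$, using at most $C(H\ln(1/\eta)+\Phi)$ pulls.*

The next two lemmas give correctness. It is essential that the bound in Lemma 3 does not depend on $n$.

**Lemma 3.** *If $Z$ is computed from $n$ independent draws from $\nu\in\mathcal P$, then $\mathbb E\,e^{(1-\epsilon)Z(\nu)}\le C_1$.*

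**Lemma 4.** *If $a\ne i^\star$, then Verify$(a,B,\delta)$ returns with probability at most $\delta$.*

The last two lemmas give the leading constant. In them, $C$ depends only on $\epsilon$ and $\bar\sigma^2$, and $O(\epsilon)$ hides an absolute constant. If $i^\star=\emptyset$, conditions on that arm are void and $w_\emptyset=\xi_\emptyset=0$.

**Lemma 5.** *There are numbers $w_i>0$, numbers $\tilde h_j\ge1$ for $j\ne i^\star$, and a probability vector $\tilde P$ with*
$$\sum_iw_i\le(1+O(\epsilon))T^\star,\qquad w_j\le C\tilde h_j,\qquad\sum_{j\ne i^\star}\tilde h_j\ln\frac e{\tilde P_{s(\tilde h_j)}}\le C\Phi.$$
*There are also functions $\xi_i\ge0$ of the reward streams of a trial, with $\mathbb E\xi_i^2\le C$, such that the following holds for all $u>0$ and $v\ge0$. If $Z_{i^\star}$ uses at least $w_{i^\star}u+H\xi_{i^\star}$ rewards, then (2) holds for $a=i^\star$. If in addition $Z_j$ uses at least $w_j(u+v/\epsilon)+\tilde h_j\xi_j$ rewards, then (3) holds.*

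**Lemma 6.** *If $B\ge H/4$, then with probability at least $1-\epsilon^2/2$, Verify$(i^\star,B,\delta)$ returns within $(1+O(\epsilon))T^\star\ln(1/\delta)+C(\Phi+B)$ pulls.*

Interleaving converts these bounds into bounds in expectation.

## VI. Conclusion and Future Direction

Variance-constrained BAI with bounded rewards has asymptotic complexity exactly $T^\star$, and this constant can be approached with a gap-entropy remainder. Our results concern sample counts only. The constants are large, and we have not studied the cost of computing (2) and (3). A practical algorithm with the same guarantee remains to be found.

# Appendices

Appendix A analyzes Scout. Appendix B proves that Verify is correct. Appendix C completes the upper bound, and Appendix D proves the lower bound and Corollary 1.

## Appendix A: Analysis of the Candidate Search

### Proof of Lemma 1

(a) The price of a probe is at least $\theta$ times its size, so the sizes sum to at most $B$. An arm's weight at level $r$ is at most $1/B$ times the total size of the probes at that level. Summing over levels gives the second claim.

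(b) Let $p_r=c_\beta\sum_sP'_s\min\{m_r/4^s,\,4^s/m_r\}$, where $c_\beta=(\beta-1)/(2\beta)$. Then $\sum_rp_r\le1$. Define
$$q(R)=\sum_{r=1}^{R+1}m_r\Big(\theta+\ln\frac2{p_r}\Big).$$
We have $\ln(2/p_r)\le C_\beta+\ln(1/P'_{s(h)})+|\ln(m_r/h)|$. The stated bound on $q$ follows from $z(1+|\ln z|)\le C(\sqrt z+z^2)$ by summing geometric series.

Suppose the ladder aborts and $Q=\sum_iq(R_i)\le\theta B/2$. Let $n_r$ count the requests for level $r$, including the refused one, and put $W_r=n_rm_r$. Then $W_r\le Q/\theta\le B/2$, so every weight is at most $1$. Using $n!\ge(n/e)^n$ and then $\ln(ez)\le z$, the total price is at most
$$\sum_rW_r\Big(\theta+\ln\frac{eB}{W_r}\Big)\le\sum_r\Big[W_r\Big(\theta+\ln\frac2{p_r}\Big)+\frac{Bp_r}2\Big]\le Q+\frac B2\le\theta B.$$
So the last request would have been accepted, a contradiction. ∎

### Proof of Lemma 2

Constants in this proof are absolute. Call a $(\rho,\alpha)$-test *accurate* if both estimates are within $\rho$ of the truth. By the Hoeffding and McDiarmid inequalities, as in [1], each estimate from $n$ rewards errs by more than $\rho$ with probability at most $2e^{-2n\rho^2}$. A test is therefore inaccurate with conditional probability at most $\alpha$. An accurate test of arm $i$ satisfies
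$$U\le x\ \Rightarrow\ d_i(x)\ge\rho,\qquad d_i(x)>3\rho\ \Rightarrow\ U\le x,\tag{5}$$
$$L>-\infty\ \Rightarrow\ \sigma_i^2\le\bar\sigma^2-\rho\text{ and }L<\mu_i,\qquad\sigma_i^2\le\bar\sigma^2-3\rho\ \Rightarrow\ L\ge\mu_i-3\rho.\tag{6}$$

Imagine that all epochs are run, even after a return. Let $(a_t,x_t)$ be the pair after step 2 of epoch $t$. With probability at least $1-4\eta$, every test in steps 2 and 4 is accurate. When the step 2 tests are accurate, $x_t\le\mu^\star$ is nondecreasing, and $a_t$ is either $\emptyset$ or a feasible arm with mean above $x_t$.

**Levels reached.** Fix a ladder, an arm $j$, and $x\le1$ with $d_j(x)>0$. Let $r_j$ be the least $r$ with $3\cdot2^{-r}<d_j(x)$, so that $m_{r_j}\le36d_j(x)^{-2}$. Let $A$ be an event on which $j$ is never probed again after reporting $U\le x$.

On $A$, reaching level $r_j+n$ requires inaccurate tests at levels $r_j,\dots,r_j+n-1$, by (5). This has probability at most $\eta^n$. Since $16\eta<1/2$,
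$$\mathbb E\big[m_{R_j}^2\mathbf 1\{R_j>r_j\}\mathbf 1_A\big]\le C\eta\,d_j(x)^{-4}.\tag{7}$$
If this applies to all $j\ne i^\star$ with some $x\ge\bar\mu$, then (1), Lemma 1(b) with $P'=P$, and Markov's inequality give
$$\mathbb P\Big(A,\ \sum_{j\ne i^\star}q(R_j)>C(\theta H+\Phi)\Big)\le C\eta.\tag{8}$$

**Scout returns in time.** Let $t$ be the first epoch with $\theta B_t\ge C_2(\theta H+\Phi)$, for a large constant $C_2$. Since $\rho_t^2=(\theta+2\ln t)/(\theta B_t)$ and $t\le\log_2(\theta B_t)$, the iterated logarithm in $\Phi$ ensures $\rho_t\le\min_ig_i/7$.

Suppose first that $i^\star\ne\emptyset$. Let $A$ be the event that all probes of $i^\star$ in step 1 of this epoch are accurate. By Lemma 1(a), $\mathbb P(A)\ge1-\eta$. On $A$, the value $U$ of $i^\star$ always exceeds $\mu^\star$, so (8) applies with $x=\mu^\star$.

Step 1 always ends in an abort. If some $j\ne i^\star$ has $R_j\ge R_{i^\star}$, Lemma 1(b) therefore gives $\sum_{j\ne i^\star}q(R_j)>\theta B_t/4$. By (8), step 2 tests $i^\star$ except with probability $C\eta$. Then (6) gives $x_t\ge\mu^\star-3\rho_t>\bar\mu$, which forces $a_t=i^\star$.

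If $i^\star=\emptyset$, accuracy in step 2 already gives $a_t=i^\star$ and $x_t=\bar\mu$. In both cases, (8) shows that step 3 finishes except with probability $C\eta$, and step 4 passes by (1) and (5).

Epoch $t'$ costs at most $C\theta B_{t'}$ pulls. Hence, except with probability $C\eta$, Scout returns within $C(\theta H+\Phi)$ pulls and with $B\le C\Phi$.

**Scout does not return too early.** Steps 1 and 2 never use the outcomes of steps 3 and 4. Condition on steps 1 and 2 of all epochs, and suppose that the step 2 tests are accurate.

Put $h_{j,t}=d_j(x_t)^{-2}\in[1,\infty]$. Call $j\ne a_t$ *hard* if $h_{j,t}>B_t$, and *easy* otherwise. Let $k_t$ be the number of hard arms, and let
$$z_t=\frac1{B_t}\sum_{j\text{ easy}}h_{j,t}.$$
Call the epoch *bad* if $k_t\ge1$ or $z_t\ge2$.

In an epoch that is not bad, $a_t=i^\star$, because otherwise $i^\star$ would be hard. Moreover $\sum_{j\ne i^\star}h_j\le2B_t$. If $i^\star\ne\emptyset$, then (6) gives $\bar\sigma^2-\sigma_{i^\star}^2\ge B_t^{-1/2}$. Thus $H\le4B_t$.

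It remains to bound the sum, over bad epochs, of the probability $\pi_t$ that step 3 finishes and step 4 passes with an accurate test. We give two estimates.

*First estimate.* For $j\ne a_t$, let $c_j=\min\{1,h_{j,t}/B_t\}$, so that $\sum_jc_j=k_t+z_t$. Put $\gamma_j=\eta^{-c_j}-1\le c_j/\eta$. Let $I_j$ indicate that $j$ has an inaccurate probe in step 3.

For a probe of $j$ with weight $\omega$, the factor $(1+\gamma_j\mathbf 1\{\text{inaccurate}\})e^{-\gamma_j\eta\omega}$ has conditional mean at most $1$. Multiplying these factors and using Lemma 1(a) gives
$$\mathbb E\,\eta^{-\sum_jc_jI_j}\le e^{k_t+z_t}.$$
If step 3 finishes, then (5) gives $\sum_{j:I_j=0}h_{j,t}\le\sum_jm_{R_j}\le B_t$. In a bad epoch this implies
$$\sum_jc_jI_j\ge k_t+(z_t-1)^+\ge(k_t+z_t)/2.$$
Markov's inequality yields
$$\pi_t\le(e\sqrt\eta)^{k_t+z_t}.\tag{9}$$

*Second estimate.* Suppose $k_t\ge1$, and fix a hard arm. If step 4 passes accurately, the arm removed last is easy, because $\rho_t^2\ge1/B_t$. So the fixed hard arm was removed at a level $r$ that began with $e_r\ge1$ easy arms present.

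That probe was inaccurate, by (5) and $m_r\le B_t$. Its weight was at most $(k_t+e_r)m_r/B_t\le(k_t+1)e_rm_r/B_t$. By (7),
$$\mathbb E\sum_re_rm_r\le C\sum_{j\text{ easy}}\mathbb E\,m_{R_j}\le Cz_tB_t.$$
Summing the conditional probabilities of inaccuracy gives
$$\pi_t\le C(k_t+1)z_t.\tag{10}$$
For a bad epoch with $k_t=0$, (10) is trivial.

*Summation.* In a bad epoch $k_t+z_t\ge1$, and $e^2\sqrt\eta\le1$. The geometric mean of (9) and (10) therefore gives
$$\pi_t\le C\eta^{1/4}\sqrt{(k_t+1)z_t}\;e^{-(k_t+z_t)/2}.$$
Each $h_{j,t}$ is nonincreasing in $t$, and $h_{a_t,t}=\infty$. So the set $E_t$ of easy arms only grows, and $z_t$ at least halves from one epoch to the next while $E_t$ is unchanged.

Since $k_t=N-|E_t|-\mathbf 1\{a_t\ne\emptyset\}$, each value $k$ occurs with at most two sets $E_t$. Along each of the corresponding sequences, $\sum_t\sqrt{z_t}\,e^{-z_t/2}\le C$. Consequently
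$$\sum_{t\text{ bad}}\pi_t\le C\eta^{1/4}\sum_{k\ge0}\sqrt{k+1}\,e^{-k/2}\le C\eta^{1/4}.\qquad∎$$

## Appendix B: Correctness of the Stopping Rule

### Proof of Lemma 3

We use the shrinking argument for mixtures from [22] (see also [11]), applied to a region adapted to $\nu$ and $n$.

Put $\gamma=\epsilon/3$, $\phi(x)=(x,x^2)$ and $Y=\phi-\nu\phi$. Adding a constant to $f$ shows that only functions $f=1+b\cdot Y$ matter in $Z(\nu)$. By monotone convergence, it suffices to treat $b$ in
$$\Lambda=\{b\in\mathbb R^2:\ |b|\le R,\ 1+b\cdot Y\ge0\text{ on }[0,1]\},$$
with a bound independent of $R$. Let $F(b)=\prod_t(1+b\cdot Y(X_t))$, and let $F^\star=F(b^\star)\ge1$ be its maximum on $\Lambda$.

The function $\psi(z)=(1+z/2)^{-1}-1+z/2$ is nonnegative and convex on $[-1,\infty)$. On this interval,
$$(1+z)^{1-\gamma}\le1+(1-\gamma)z-\tfrac\gamma2\psi(z).\tag{11}$$
Indeed, the two sides agree to first order at $0$, and their second derivatives are ordered because $(1+z)^{1+\gamma}\le2(1+z/2)^3$.

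Let $V(b)=n\,\nu\psi(b\cdot Y)$ and $\mathcal K=\{b\in\Lambda:V(b)\le1\}$. This set has positive area $|\mathcal K|$. By convexity, $\{b\in\Lambda:V(b)\le s\}\subset s\mathcal K$ for $s\ge1$. Define
$$S=\frac1{|\mathcal K|}\int_\Lambda F(b)^{1-\gamma}\,db,\qquad S'=\frac1{|\mathcal K|}\int_{\mathcal K}\frac{db}{F(b/2)}.$$
By (11), $\mathbb EF(b)^{1-\gamma}\le e^{-\gamma V(b)/2}$. Hence
$$\mathbb ES\le\int_0^\infty\frac\gamma2e^{-\gamma s/2}\max\{1,s^2\}\,ds\le\frac9{\gamma^2}.$$
Also $\mathbb E[1/F(b/2)]=(1+V(b)/n)^n$, so $\mathbb ES'\le e$.

Restrict the integral defining $S$ to the points $(1-\gamma)b^\star+\gamma b/2$ with $b\in\mathcal K$. With $\alpha=\gamma(1-\gamma)$, log-concavity of $F$ and Jensen's inequality give
$$S\ge\frac{\gamma^2}4(F^\star)^{(1-\gamma)^2}\frac1{|\mathcal K|}\int_{\mathcal K}F(b/2)^\alpha\,db\ge\frac{\gamma^2}4(F^\star)^{(1-\gamma)^2}(S')^{-\alpha}.$$
Since $(1-\gamma)^2/(1+\alpha)\ge1-\epsilon$,
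$$(F^\star)^{1-\epsilon}\le(4S/\gamma^2)^{1/(1+\alpha)}(S')^{\alpha/(1+\alpha)}\le4S/\gamma^2+S'.$$
The expectation of the right side is at most $36\gamma^{-4}+e\le C_1$. ∎

### Proof of Lemma 4

We first show that a trial succeeds with probability at most $2C_1^2e^{-(1-\epsilon)u}$. We may ignore its cap on pulls. Let $Y=Z_a(\nu_a)$, with $Y=0$ if $a=\emptyset$. By Lemma 3, $\mathbb P(Y\ge u)\le C_1e^{-(1-\epsilon)u}$. If $a$ is an infeasible arm, the claim follows from (2).

Otherwise $j=i^\star$ is an arm and must be removed. By (3), this requires $Y\ge u$, or $Y+Z_j(\nu_j)\ge u+v$ at some probe.

Consider the modified trial in which $j$ is never removed. It agrees with the real trial until $j$ is removed. The sample sizes and weights of its probes of $j$ depend only on the other arms' rewards. Conditionally on those rewards, Lemma 3 bounds the probability of the second event at a given probe by
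$$C_1e^{-(1-\epsilon)(u+v-Y)}\le C_1\,\omega\,e^{-(1-\epsilon)(u-Y)}.$$
Sum over probes using Lemma 1(a), and apply Lemma 3 to $Y$. This proves the claim.

Now generate $M$ independent trials in advance for each pair $(t,k)$. Verify uses no others. Their success probabilities sum to at most
$$\sum_{t\ge0}\frac M\epsilon\,2C_1^2e^{-(1-\epsilon)u_t}=\delta^{1/M}\sum_{t\ge0}\frac1{2(t+1)^2}\le\delta^{1/M}.$$
By independence and a union bound, some $M$ of them succeed with probability at most $\delta$. ∎

## Appendix C: Proof of Upper Bound

In this appendix $C$ depends only on $\epsilon$ and $\bar\sigma^2$. We first show that the evidence grows at the KL rate, up to a random loss of controlled size.

**Lemma 7.** *Let $Z^{(n)}$ be computed from the first $n$ terms of an i.i.d. sequence with law $\nu$. Let $\mathcal N$ be one of the sets below, with $D=D(\nu,\mathcal N)>0$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C$ such that*
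$$\inf_{\lambda\in\mathcal N}Z^{(n)}(\lambda)\ge(1-\epsilon)nD-(1+J)\xi\qquad\text{for all }n,$$
*where:*

1. *$J=\min\{1/y,\ 2D/(\mu(\nu)-y)\}$ for $\mathcal N=\mathcal L_y$ with $y>0$;*
2. *$J=\min\{1/(1-y),\ 2D/(y-\mu(\nu))\}$ for $\mathcal N=\mathcal U_y$ with $1-\kappa<y<1$;*
3. *$J=0$ for $\mathcal N=\mathcal U_y$ with $y\le1-\kappa$, and for $\mathcal N=\mathcal V\ne\emptyset$.*

*Proof.* **Duality.** This step is standard [11], [19], and we include it for completeness. Let $\phi(x)$ be $x$ or $(x,x^2)$. Suppose $\mathcal N=\{\lambda:\lambda\phi\in\Theta\}$ is nonempty, with $\Theta$ compact and convex. Let $\mathcal E$ be the set of affine functions $f$ of $\phi$ with $f\ge0$ on $[0,1]$ and $\lambda f\le1$ on $\mathcal N$. We claim that $D=\sup_{f\in\mathcal E}\nu\ln f$.

The Donsker–Varadhan inequality gives $\nu\ln f\le D$. For the converse, use
$$\mathrm{KL}(\nu,\lambda)=\sup_{\varphi\in C[0,1]}(\nu\varphi+1-\lambda e^\varphi).$$
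Given $D'<D$, Sion's minimax theorem and a shift by a constant provide $\varphi$ with $\nu\varphi>D'$ and $\sup_{\mathcal N}\lambda e^\varphi=1$.

For $\zeta>0$, strictly separate the compact convex set $\{(\lambda\phi,\lambda e^\varphi):\lambda\in\mathcal P\}$ from $\Theta\times[1+\zeta,\infty)$. The hyperplane is not vertical, since the projections of these sets meet. It gives an affine function $f\ge e^\varphi$ of $\phi$ with $f/(1+\zeta)\in\mathcal E$. The claim follows.

**Properties of the optimizer.** If $\mathcal E$ is bounded, the supremum is attained at some $f$ by upper semicontinuity. Comparing $f$ with $(1-t)f+t$ as $t\downarrow0$ gives $\nu(1/f)\le1$.

Suppose $f\le1+b$ with $b>0$. Put $\chi(z)=\ln z+1/z-1$ and $c_b=((1+b)\ln(1+b)-b)/b^2$. The function $c_b$ decreases on $(-1,\infty)$ and equals $1/2$ at $0$, so $\chi(f)\ge c_b(f-1)^2/f$. Combining this with
$$D=\nu\chi(f)+\nu(1-1/f),\qquad f-1=\frac{(f-1)^2}f+1-\frac1f,$$
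we obtain
$$\nu\chi(f)\le D,\qquad c_b\,\nu(f-1)\le D,\qquad c_b\,\nu(f-1)^2\le(1+b)D.\tag{12}$$

**Cases 1 and 2.** In case 1, take $\phi(x)=x$. Since $D>0$, the optimizer is $f=1+b(x-y)$ with $0<b\le1/y$. The inequality $bc_b\ge\frac12\ln(1+b)$ and (12) give $\ln(1+b)\le2D/(\mu(\nu)-y)$. Hence $f\le e^J$.

For $0<\gamma\le1$ and $0<z\le e^J$,
$$z^{-\gamma}\le1-\gamma\ln z+\gamma^2(1+J)\chi(z).$$
For $z\le1$, compare power series in $-\ln z$. For $z>1$, use $e^{-t}\le1-t+t^2/2$ and $\chi(z)\ge(\ln z)^2/(2+\ln z)$.

With $\gamma=\epsilon/(1+J)$, this gives $\nu f^{-\gamma}\le e^{-\gamma(1-\epsilon)D}$. By Ville's inequality,
$$\mathbb P\Big(\sup_n\Big[(1-\epsilon)nD-\sum_{t\le n}\ln f(X_t)\Big]>z/\gamma\Big)\le e^{-z}.\tag{13}$$
This proves case 1. In case 2, every distribution with mean at least $y$ has variance at most $1-y<\kappa$ and is feasible. So case 2 follows by the reflection $x\mapsto1-x$.

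**Case 3.** We may assume $y\ge0$. Write $\mathcal U_y$ as the union over $c\in[y,1]$ of the convex sets
$$\mathcal N_c=\{\lambda:\ \mu(\lambda)\ge y,\ \lambda(x-c)^2\le\bar\sigma^2\}.$$
Treat $\mathcal V$ as a union of one convex set.

The set $\mathcal N_c$ contains the mixture of the uniform law, with weight $\kappa/2$, and the point mass at $\max\{c,y+\kappa/2\}$. The set $\mathcal V$ contains the mixture of the uniform law, with weight $1-4\bar\sigma^2$, and $\mathrm{Bern}(1/2)$. A nonnegative quadratic on $[0,1]$ is at most $6$ times its integral. So in both cases every $f\in\mathcal E$ is at most $C$.

Let $f_c$ be the optimizer for $\mathcal N_c$, with value $D_c\ge D$. Put $\epsilon'=\epsilon/3$ and $p_c=(1-\epsilon')(D/D_c)(f_c-1)$. Then $1+p_c$ is allowed in $Z(\lambda)$ for all $\lambda\in\mathcal N_c$, and
$$1+p_c\ge\epsilon',\qquad\nu\ln(1+p_c)\ge(1-\epsilon')D.$$
By (12), $\|p_c\|\le C$ in the norm
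$$\|p\|=\|p\|_\infty+\sqrt{\nu p^2/D}+|\nu p|/D$$
on the three-dimensional space of quadratics.

Using a grid in an Auerbach basis, cover $\{p_c\}$ by at most $C\zeta^{-3}$ parallelepipeds of diameter at most $\zeta\le\epsilon'/2$, each containing some $p_c$. A vertex $p$ of a cell containing $p_c$ satisfies $1+p\ge\epsilon'/2$. By the mean value theorem for $z-\ln(1+z)$ and Cauchy–Schwarz,
$$|\nu\ln(1+p)-\nu\ln(1+p_c)|\le|\nu(p-p_c)|+\frac2{\epsilon'}\nu\big(|p-p_c|(|p|+|p_c|)\big)\le C\zeta D.$$
Choose the constant $\zeta$ so that this is at most $\epsilon'D$. Then $\ln(1+p)$ is bounded by $C$, has mean at least $(1-2\epsilon')D$, and has second moment at most $CD$.

It follows that $\nu(1+p)^{-\gamma}\le e^{-\gamma(1-\epsilon)D}$ for a constant $\gamma>0$. So (13) holds at every vertex. Take a union bound over the vertices. Since $p\mapsto\sum_t\ln(1+p(X_t))$ is concave, the lower bound extends from the vertices to every $p_c$. ∎

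### Proof of Lemma 5

Write $a=i^\star$. Choose an admissible $w$ with $\sum_iw_i\le(1+\epsilon)T^\star$. We adjust it and show that $w/(1-\epsilon)^3$ has the required properties.

Call $(1+J)/D$ the *delay* in Lemma 7. We apply that lemma at most $1/\epsilon$ times per arm. It suffices that the delays be at most $CH$ for arm $a$ and at most $C\tilde h_j$ for arm $j$. We then let $\xi_i$ be a constant times the sum of the variables $\xi$ for arm $i$, so that the extra $H\xi_a$ or $\tilde h_j\xi_j$ rewards cancel the loss in Lemma 7.

Condition (2) follows from case 3 of Lemma 7, since $1/D(\nu_a,\mathcal V)\le w_a\le CH$.

If $a=\emptyset$ or $\mu_a=0$, admissibility gives $w_jD_j(0)\ge1$. By (4), we may replace $w_j$ by $\min\{w_j,2h_j\}$. Case 3 then gives $Z_j\ge u+v$ on $\mathcal U_0$, with $\tilde h=h$ and $\tilde P=P$. From now on assume $\mu_a>0$.

**Thresholds.** Increase $w_a$ by $\epsilon T^\star$, so that $w_a\ge\epsilon T^\star$ and $\sum_iw_i\le(1+2\epsilon)T^\star\le4H$.

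On $(0,\mu_a)$, the function $G$ is convex and satisfies $\mathrm{kl}(\mu_a,y)\le G(y)\le\ln(\mu_a/y)$, where $\mathrm{kl}$ is the Bernoulli divergence. It therefore takes every positive value. Choose $0<y_1<\dots<y_{1/\epsilon-1}<\mu_a$ with $w_aG(y_k)=1-k\epsilon$. Admissibility gives
$$w_jD_j(y_k)\ge k\epsilon.\tag{14}$$

If $y_1\ge\bar\mu$, replace $w_j$ by $\min\{w_j,2h_j\}$ for $j\ne a$. This preserves (14), by (4). Take $\tilde h=h$ and $\tilde P=P$.

If $y_1<\bar\mu$, take
$$\tilde h_j=\max\Big\{h_j,\frac{w_j}{1-\bar\mu}\Big\},\qquad\tilde P_s=\frac{P_s}2+\frac1{2(s+1)(s+2)}.$$
Since $\mathrm{kl}(p,y)\ge(p-y)^2/(2(1-y))$ for $y<p$, in this case
$$1\ge w_aG(\bar\mu)\ge\frac{\epsilon T^\star}{8h_a(1-\bar\mu)}.$$
Thus $\sum_jw_j/(1-\bar\mu)\le16h_a/\epsilon$. The arms with $\tilde h_j>h_j$ therefore contribute at most $Ch_{\max}\ln\ln(16h_{\max})$ to the sum in the lemma, and the others contribute at most $2\Phi$.

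In both cases $w_j\le2\tilde h_j$.

**Shifting small thresholds.** Choose $\gamma\in[\epsilon^2/(32H),\epsilon^2/(16H)]$ different from every $y_k$. Put $y'_k=y_k-\gamma$ if $y_k\le\kappa$, and $y'_k=y_k$ otherwise.

Suppose $y_k\le\kappa$ and $\mu(\lambda)\in[y'_k,y_k)$. Mixing $\lambda$ with a point mass at $1$, with weight at most $2\gamma$, gives a law with mean $y_k$. That law has variance at most $y_k$, so it is feasible. The mixing raises $\mathrm{KL}(\nu_j,\cdot)$ by at most $-\ln(1-2\gamma)\le4\gamma$. Hence, for all $k$,
$$w_aG(y'_k)\ge1-k\epsilon,\qquad w_jD_j(y'_k)\ge k\epsilon-16H\gamma\ge(1-\epsilon)k\epsilon.\tag{15}$$

**Delays.** For arm $a$, the set $\mathcal L_{y'_k}$ is empty if $y'_k<0$. Otherwise $1/G(y'_k)\le4H/\epsilon$. An unshifted threshold has $J\le1/\kappa$, and a shifted one has $J/G(y'_k)\le2/\gamma$. So the delay is at most $CH$.

For arm $j$, we have $1/D_j(y'_k)\le2w_j/\epsilon\le C\tilde h_j$. Also $J=0$ unless $y'_k=y_k>1-\kappa$. In that case there are two possibilities.

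- If $y_k<\bar\mu$, then $J/D_j(y_k)\le2w_j/(\epsilon(1-\bar\mu))\le C\tilde h_j$.
- If $y_k\ge\bar\mu$, note that $\sigma_j^2-\bar\sigma^2\le1-\mu_j-\kappa<y_k-\mu_j$. Then (1) gives $y_k-\mu_j\ge g_j/2$, so $J/D_j(y_k)\le4h_j$.

**Conclusion.** With the weights $w/(1-\epsilon)^3$ and the stated sample sizes, Lemma 7 and (15) give
$$Z_a\ge\frac{(1-k\epsilon)u}{1-\epsilon}\ \text{ on }\mathcal L_{y'_k},\qquad Z_j\ge\frac{k\epsilon u}{1-\epsilon}+v\ \text{ on }\mathcal U_{y'_k}.$$
Given $\lambda,\lambda'$ as in (3), let $k\in\{0,\dots,1/\epsilon-1\}$ be the number of thresholds $y'_i\le\mu(\lambda')$. Then
$$Z_a(\lambda)\ge\frac{(1-(k+1)\epsilon)u}{1-\epsilon},\qquad\big(Z_j(\lambda')-v\big)^+\ge\frac{k\epsilon u}{1-\epsilon}.$$
The first bound is trivial for $k=1/\epsilon-1$, and the second for $k=0$. The right sides sum to $u$. ∎

### Proof of Lemma 6

Take $w$ from Lemma 5, and put $a=i^\star$ and $W=\sum_iw_i$.

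**One trial.** Suppose $u\ge1$ and
$$(1+\epsilon)Wu\le(1-5\epsilon)b.\tag{16}$$
Let $k=\lceil w_au/(\epsilon b)\rceil+1\le1/\epsilon$. Then $n=\lceil k\epsilon b\rceil$ lies between $w_au+\epsilon b$ and $w_au+2\epsilon b+1$. Consider the trial $(a,b,n,u)$ without its cap on pulls.

The event $A=\{H\xi_a\le\epsilon b\}$ fails with probability at most $C\Phi/b$. On $A$, condition (2) holds, and $j$ is removed by any probe of size at least $w_j+\tilde h_j\xi_j/u$. Therefore
$$u\,m_{R_j}\le(1+\epsilon)(w_ju+\tilde h_j\xi_j+1).$$
In particular, $\mathbb E[m_{R_j}^2\mathbf 1_A]\le C\tilde h_j^2$. By Lemma 1(b) with $P'=\tilde P$ and Markov's inequality, the ladder aborts on $A$ with probability at most $C\Phi/b$.

Arm $j$ is pulled at most $u\,m_{R_j}+1$ times, plus $2/\epsilon$ times the total price of its probes. On $A$, the total number of pulls is thus at most
$$(1+\epsilon)Wu+4\epsilon b+Y,\qquad Y=1+\sum_{j\ne a}(2\tilde h_j\xi_j+3).$$
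Since $\mathbb EY\le C\Phi$, we have $Y\le\epsilon b$ except with probability $C\Phi/b$. Then (16) shows that the cap is respected. So the trial fails with probability at most $C\Phi/b$.

**All trials.** Choose $C_3$ so that this probability is at most $\epsilon^2/(2M)$ when $b\ge C_3\Phi$. Let $t^\star$ be the least $t$ such that $b_t\ge C_3\Phi$ and $(b_t,u_t)$ satisfies (16). With probability at least $1-\epsilon^2/2$, the $M$ trials for $t^\star$ and the corresponding $k$ all succeed, and Verify returns by then.

Since $W\le CH\le C(1+\epsilon)^{-t}b_t$, for every $t$ we have
$$W\ln\frac{4C_1^2M(t+1)^2}\epsilon\le\epsilon b_t+CH.$$
So both conditions defining $t^\star$ hold once $b_t\ge(1+O(\epsilon))W\ln(1/\delta)/M+C\Phi$. Hence
$$b_{t^\star}\le(1+O(\epsilon))\frac{W\ln(1/\delta)}M+C\Phi+B.$$
Verify has at most $M$ successes, and at most one failure for each pair $(t,k)$. Its cost is therefore at most
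$$Mb_{t^\star}+\frac1\epsilon\sum_{t\le t^\star}b_t\le(M+2\epsilon^{-2})b_{t^\star}=(1+2\epsilon)Mb_{t^\star}.\qquad∎$$

### Proof of Theorem 1

Choose $\epsilon_0$ small enough that the failure probability in Lemma 2, for $\eta=\epsilon^9$, is at most $\epsilon^2/2$. Then $A'_c$ violates the conclusion of Lemma 2 with probability at most $\epsilon^2\delta_c$. By Lemma 4, $A_c$ returns a wrong answer with probability at most $\delta_c$. These probabilities sum to at most $\delta$.

By time $z$, the processes together have made at most $z(1+\epsilon)/(1-\epsilon)$ pulls. Outside the events just counted, the output is correct and is produced no later than that of $A'_0$. Lemma 2 then gives the high-probability claim in (ii).

By Lemmas 2 and 6, with probability at least $1-\epsilon^2$, process $A_c$ returns within
$$T_c=(1+O(\epsilon))T^\star\ln(1/\delta)+C(c+1)\Phi$$
of its own pulls. These events are independent, so the first one to occur has index $c$ with probability at most $\epsilon^{2c}$. The algorithm thus stops almost surely, and
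$$\mathbb E\tau\le\frac{1+\epsilon}{1-\epsilon}\sum_{c\ge0}\epsilon^{2c}\epsilon^{-c}T_c\le(1+O(\epsilon))T^\star\ln\frac1\delta+C\Phi.$$
This is (i).

Apply the same argument to the processes $A'_c$. The factor $\epsilon^{-c}$ becomes $\epsilon^{-c-1}$, and $T_c$ becomes an absolute constant times $H\ln(1/(\epsilon\delta_c))+\Phi$. This gives the expectation bound in (ii). ∎

## Appendix D: Proof of Lower Bound

### Proof of Theorem 2

(a) Assume $\mathbb E\tau<\infty$, and let $n_i$ be the expected number of pulls of arm $i$. The change-of-measure inequality [23, Lemma 1] gives
$$\sum_in_i\,\mathrm{KL}(\nu_i,\lambda_i)\ge\ln\frac1{2.4\delta}\tag{17}$$
for every instance $\lambda$ whose answer differs from $i^\star$.

Mixing $\lambda_i$ with any law, with weight $p$, raises its divergence by at most $-\ln(1-p)$. We use this to extend (17) to the alternatives in the definition of admissibility.

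- If $\lambda_{i^\star}\in\mathcal V$, mixing with $\mathrm{Bern}(1/2)$ makes it infeasible.
- If $\lambda_j\in\mathcal U_y$, mixing with the point mass at its mean makes its variance strictly less than $\bar\sigma^2$.
- If also $\lambda_{i^\star}\in\mathcal L_y$, much smaller mixtures with point masses at $1$ and $0$ then give $\mu(\lambda_j)>\mu(\lambda_{i^\star})$.

A final small mixture makes all means distinct and all variances different from $\bar\sigma^2$. The result is a valid instance with a different answer. Letting the weights tend to zero shows that $w_i=\zeta+n_i/\ln(1/(2.4\delta))$ is admissible for every $\zeta>0$. This proves (a).

(b) We use [8, Theorem 1.1], also proved in [9, Theorem 2.1]. It concerns unit-variance Gaussian instances with means in $[0,1]$ and a unique best arm, and $\delta<0.1$. It states that every $\delta$-correct algorithm has permutation-averaged expected cost at least $cH'(\ln(1/\delta)+\mathrm{Ent}')$. Here $H'$ and $\mathrm{Ent}'$ are formed from the inverse squared gaps $h'_j$ of the suboptimal arms.

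A $\delta$-PAC algorithm for our problem gives such an algorithm, by transforming each Gaussian reward. In the binary version, all variances are at most $\kappa/4$. Each $h_i$ is therefore within a factor $C(\kappa)$ of some $h'_j$, and each $j$ is used at most twice.

Average the Gaussian gap distribution over a bounded window of neighboring indices to obtain $P''$. Gibbs' inequality gives
$$H(1+\mathrm{Ent})\le\sum_ih_i\ln\frac e{P''_{s(h_i)}}\le C(\kappa)H'(1+\mathrm{Ent}').$$
Since $\ln(1/\delta)>1$, this proves (b).

(c) Farrell's theorem [6], in the form used in [4], concerns sequential tests of the sign of $\Delta$ from $N(\Delta,1)$ samples. If the error probability is at most $\delta<1/2$ for all $\Delta\ne0$, then
$$\limsup_{\Delta\to0}\frac{\mathbb E\tau}{\Delta^{-2}\ln\ln\Delta^{-2}}>0.$$
Our algorithm gives such a test, by transforming the samples and simulating the arm with Gaussian mean $0$. In the binary version, $h_{\max}$ is of order $\Delta^{-2}$. ∎

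### Proof of Corollary 1

Combine Theorem 1(i) with Theorem 2(a). Take the limit with $\epsilon$ fixed, and then let $\epsilon\downarrow0$. The same argument applies to sequences of instances, because $\Phi=o(T^\star\ln(1/\delta))$ and $T^\star\le2\Phi$ force $\delta\to0$.

To attain the limit, let $\epsilon(\delta,\bar\sigma^2)\to0$ slowly enough that the constant $C$ in Theorem 1(i) is at most $\sqrt{\ln(1/\delta)}$ for small $\delta$. ∎
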